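\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newenvironment{prf}{\par\noindent\textbf{Proof.~}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\states}{\mathbb S}
\newcommand{\actions}{\mathbb A}
\newcommand{\G}{\mathbb G}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\low}{\mathrm{low}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{Converse Lyapunov Theorems for $\eta$-Improbable Stabilizers\\ without Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}
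\maketitle

\begin{abstract}
We study Lyapunov functions for controlled Markov chains that are stabilized with probability $1-\eta$.
Osinenko and Yaremenko stated that a stabilizer with a finitely parametrized (tractable) convergence bound yields a Lyapunov function that decays at each step with probability $1-\eta-\eta'$, for any $\eta'>0$.
We show that this conclusion can fail outside every bounded set, and we replace it by results that need no tractability.
A $\KL$ bound holding with probability $1-\eta$ yields a Borel Lyapunov function that decays in mean once its next value is capped at $1/(\eta+\eta')$ times the current one. Here $\eta'$ cannot be zero.
For weakly continuous chains on $\R^n$ with a compact goal, convergence and a pathwise overshoot bound suffice, with no rate, and the function is smooth outside the goal.
For such chains we also characterize the one-step decay probabilities that a smooth control Lyapunov function can exceed.
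Finally, if the closed loop is weakly continuous and the compact goal is absorbing, capped decay together with a bound on the probability of ever exceeding the cap is necessary and sufficient for $\KL$ bounds at all failure levels above $\eta$.
\end{abstract}

\section*{Notation}

\renewcommand{\arraystretch}{1.2}
\begin{center}
\begin{tabular}{|l|p{0.72\linewidth}|}
\hline
\textbf{Symbol} & \textbf{Meaning} \\ \hline
$\states,\ \actions,\ p$ & State space, action space, transition kernel \\ \hline
$\G$ & Goal set \\ \hline
$d_C(s),\ d(s)$ & Distance from $s$ to a set $C$, and to $\G$ \\ \hline
$\{d\le r\}$ & The set $\{s\in\states: d(s)\le r\}$; likewise for other conditions \\ \hline
$\PP^\pi_s,\ \E^\pi_s$ & Probability and expectation under policy $\pi$ with $S_0=s$ \\ \hline
$P^af(s),\ P^\pi f(s)$ & $\int f(s')\,p(\mathrm ds'\mid s,a)$ and $\E^\pi_s[f(S_1)]$ \\ \hline
$\Kinf$ & Continuous, strictly increasing, unbounded functions on $\R_{\ge0}$ vanishing at $0$ \\ \hline
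$\KL$ & Continuous $\beta(v,t)$ on $\R_{\ge0}^2$, zero at $v=0$, strictly increasing in $v$, and strictly decreasing to $0$ in $t$ for $v>0$ \\ \hline
$\ind[\bullet]$ & Indicator of $\bullet$ \\ \hline
\end{tabular}
\end{center}

\section{Introduction}

For deterministic discrete-time systems with suitable continuity, smooth Lyapunov functions follow from asymptotic stability \cite{JW}, and smooth control Lyapunov functions follow from asymptotic controllability \cite{KT}.
Teel, Hespanha and Subbaraman \cite{THS} proved a stochastic counterpart: under mild regularity, global asymptotic stability in probability yields a continuous Lyapunov function, smooth outside the attractor, that decays in mean.
Recurrence is treated in \cite{ST}.
For weak Feller systems, almost sure reachability is characterized in \cite{MSS} by a drift function and a variant, the latter decaying with some positive probability.
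The stability hypothesis in \cite{THS} requires overshoot bounds with arbitrarily small failure probability.

A fixed failure probability is common in formal verification.
Certificates for a specification that holds with a given probability are developed in \cite{CNZ,AGR,AGIR}.
Xue \cite{Xue} obtains continuous converse barrier functions for reach-avoid problems with uniformly absolutely continuous kernels.
These results concern one specification at a time. They do not give a single function, bounded on both sides by $\Kinf$ functions of the distance to the goal, that serves all distances at once.

Osinenko and Yaremenko \cite{OY} sought such a function for \emph{$\eta$-improbable} stabilizers, which may fail with probability $\eta$.
Their Theorem~1 assumes that trajectories obey an outcome-dependent $\KL$ bound from a finitely parametrized, or \emph{tractable}, family.
For every $\eta'>0$ it asserts the existence of a locally Lipschitz $L$ with $\Kinf$ bounds, and of a positive decay rate $\nu$, such that
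\begin{equation}\label{eq:claim}
\PP_s\big[L(S_1)-L(s)\le-\nu(d_{\G'}(s))\big]\ge1-\eta-\eta'
\end{equation}
outside an enlarged goal $\G'\supseteq\G$.
They also conjectured that no Lyapunov function can be constructed in general without tractability.

Example~\ref{ex:counter} below shows that \eqref{eq:claim} can fail for every bounded $\G'$, even for a weakly continuous chain with densities and exponential bounds.
An improvement of that theorem must therefore change its conclusion as well as its hypothesis.
Our results are the following.
\begin{itemize}
\item The level $1-\eta-\eta'$ is retained, without tractability and with $\G'=\G$, if decay \emph{at every outcome} of an event of that probability is replaced by decay \emph{on average} over such an event (Theorem~\ref{thm:cap}).
For arbitrary Borel chains we assume a $\KL$ bound.
For weakly continuous chains on $\R^n$ with a compact goal we assume only convergence and a pathwise overshoot bound. We then get a continuous control Lyapunov function, smooth outside $\G$, even from a discontinuous stabilizer.
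\item For the latter chains we give a necessary and sufficient condition for a $C^\infty$ control Lyapunov function to decay geometrically with probability above a prescribed continuous function of the state (Theorem~\ref{thm:criterion}).
If a $\KL$ bound contracts within a fixed number of steps, this also gives the best constant for \eqref{eq:claim}.
\item For a weakly continuous closed loop on $\R^n$ with a compact absorbing goal, the construction can be reversed with no loss in the failure level (Theorem~\ref{thm:equiv}).
This class contains systems that are not stable in probability, to which \cite{THS} does not apply (Example~\ref{ex:nostab}).
\end{itemize}

Several ingredients are borrowed.
Proposition~\ref{prp:block} uses the dynamic programming recursion for reach-avoid probabilities \cite{SL}, with continuous cutoffs.
Building a Lyapunov function from finite horizons is familiar in the deterministic theory \cite{GGLW}, as is flattening it at the attractor to gain smoothness \cite{LSW}.
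The condition in Theorem~\ref{thm:criterion} is an analogue of graph degeneracy \cite{LW}.
Pairing a supermartingale with a certificate for the probability of an exceptional event follows the idea of stochastic invariants \cite{CNZ,AGR}.

\section{Background and problem statement}

Let $(\states,\actions,p)$ be a controlled Markov chain.
Here $\states$ is a separable normed space with its Borel sets, $\actions$ is a measurable space, and $p(\bullet\mid s,a)$ is a transition kernel, which need not have a density.
The goal $\G$ is closed and contains $0$.
A \emph{policy} is a kernel $\pi(\bullet\mid s)$ on $\actions$, and a \emph{feedback} is a deterministic policy.
The given policy is called $\pi_0$, and we write $\PP_s,\E_s$ for $\PP^{\pi_0}_s,\E^{\pi_0}_s$.

\begin{dfn}
The chain is \emph{regular} if $\states=\R^n$, $\G$ is compact, $\actions$ is a separable metric space, and $P^af(s)$ is separately continuous in $s$ and in $a$ for each bounded continuous $f$.
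The \emph{closed loop} is regular if it is so when viewed as a chain with one action and transition operator $P^{\pi_0}$.
\end{dfn}

\begin{dfn}\label{dfn:stab}
Let $\eta\in[0,1)$. The policy $\pi_0$ is an \emph{$\eta$-improbable stabilizer} if
\begin{align}
&\forall s\in\states\quad \PP_s\big[d(S_t)\to0\big]\ge1-\eta,\label{eq:conv}\\
&\forall R>0\ \exists\delta>0\quad d(s)\le\delta\implies\PP_s\big[\forall t\ \ d(S_t)\le R\big]\ge1-\eta.\label{eq:over}
\end{align}
It has a \emph{$\KL$ bound of level $\eta$} if, for some $\beta\in\KL$,
\begin{equation}\label{eq:kl}
\forall s\in\states\quad\PP_s\big[\forall t\ \ d(S_t)\le\beta(d(s),t)\big]\ge1-\eta.
\end{equation}
\end{dfn}

Condition \eqref{eq:kl} implies \eqref{eq:conv} and \eqref{eq:over}.
We always take $\beta(v,0)\ge v$. This is automatic for regular chains and is otherwise arranged by adding $ve^{-t}$.
Unlike \cite[Definition~1]{OY}, condition \eqref{eq:conv} asks for no uniformity in $s$, while \eqref{eq:over} bounds the whole trajectory and has no offset.
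In \cite{OY}, tractability is used only to derive \eqref{eq:kl} with an offset.
Remark~\ref{rem:offset} covers these variants.

We call $L:\states\to\R_{\ge0}$ \emph{proper} if there are $\kappa_\low,\kappa_\up\in\Kinf$ with
\[
\kappa_\low(d(s))\le L(s)\le\kappa_\up(d(s))\quad\text{for all }s.
\]
A \emph{decay rate} is a continuous $\nu:\R_{\ge0}\to\R_{\ge0}$ that vanishes exactly at $0$.
The \textbf{aim of this work} is to determine which one-step decay properties of a proper function follow from Definition~\ref{dfn:stab}, and which of them give stabilization back.

We use three standard facts.
\begin{enumerate}
\item[(F1)] Suppose $L=0$ on $\G$ and $l(d(s))\le L(s)\le u(d(s))$ elsewhere, where $l,u$ are positive and non-decreasing on $(0,\infty)$, $u(0+)=0$ and $l(\infty)=\infty$. Then $L$ is proper.
In particular, a continuous, radially unbounded $L\ge0$ on $\R^n$ that vanishes exactly on a compact $\G$ is proper.
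\item[(F2)] Let $b:\R^2_{\ge0}\to\R_{\ge0}$ be non-decreasing in $v$ and non-increasing in $t$, with $b(0+,0)=0$ and $b(v,\infty)=0$. Then $b$ is majorized by the $\KL$ function
$ve^{-t}+\int_1^2\!\int_0^1 b(xv,\max\{t-y,0\})\,\mathrm dy\,\mathrm dx$.
\item[(F3)] A continuous function on an open subset of $\R^n$ can be approximated by a $C^\infty$ function within any continuous positive tolerance.
\end{enumerate}

\section{Results}

We first note that an outcome-dependent $\KL$ bound can be made deterministic without any parametrization. The argument is that of Egorov's theorem.

\begin{prp}\label{prp:egorov}
Let the trajectories from all initial states be defined on one probability space.
Let $\beta^\omega\in\KL$ be the same for all initial states, with each $\beta^\omega(v,t)$ measurable in the outcome $\omega$.
If \eqref{eq:kl} holds with $\beta^\omega$ in place of $\beta$, then $\pi_0$ has a $\KL$ bound of level $\eta+\eta'$ for every $\eta'\in(0,1-\eta)$.
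\end{prp}

\begin{prf}
For each integer $i\ge1$, choose positive $\delta_i,R_i,T_i$ such that each of the events
\[
\{\beta^\omega(\delta_i,0)>1/i\},\qquad\{\beta^\omega(i,0)>R_i\},\qquad\{\beta^\omega(i,T_i)>1/i\}
\]
has probability at most $\eta'2^{-i}/3$.
The event $\Omega'$ that none of them occurs has probability at least $1-\eta'$.
Apply (F2) to $b:=\sup_{\omega\in\Omega'}\beta^\omega$.
\end{prf}

Our Lyapunov function will be assembled from finite-horizon pieces, one for each scale of distance.

\begin{dfn}
Let $0<\eps<r<R$ and $\bar\eta\in(0,1)$.
An \emph{$(\eps,r,R)$-block of level $\bar\eta$} consists of an integer $T\ge1$, Borel functions $f_0,\dots,f_T:\states\to[0,1]$ and policies $\mu_1,\dots,\mu_T$ such that
\begin{enumerate}
\item[(B1)] $f_T\le\bar\eta$ on $\{d\le r\}$;
\item[(B2)] $f_0=1$ on $\{d\ge\eps\}$, and $f_k=1$ on $\{d\ge R\}$ for all $k$;
\item[(B3)] $P^{\mu_k}f_{k-1}\le f_k$ on $\{d\ge\eps\}$ for $1\le k\le T$.
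\end{enumerate}
The block is \emph{continuous} if all $f_k$ are.
\end{dfn}

\begin{prp}\label{prp:block}
Fix a level $\bar\eta\in(\eta,1)$.
\begin{enumerate}
\item[a)] Under \eqref{eq:kl}, an $(\eps,r,R)$-block with all $\mu_k=\pi_0$ exists whenever $R>\beta(r,0)$. It can be taken continuous if the closed loop is regular.
\item[b)] Let the chain be regular and let $\pi_0$ satisfy \eqref{eq:conv} and \eqref{eq:over}. Then a continuous $(\eps,r,R)$-block whose $\mu_k$ are feedbacks exists
\begin{enumerate}
\item[b1)] given $\eps<r$, for all sufficiently large $R$;
\item[b2)] given $R$, for all sufficiently small $r$ and all $\eps<r$.
\end{enumerate}
\end{enumerate}
\end{prp}

\begin{prf}
Take $R'\in[r,R)$.
Let $g$ equal $0$ on $\{d\le\eps/2\}$ and $1$ on $\{d\ge\eps\}$.
Let $h$ equal $0$ on $\{d\le R'\}$ and $1$ on $\{d\ge R\}$.
Interpolate both linearly in $d$.
For an operator $Q$, to be specified, put
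\begin{equation}\label{eq:rec}
f_0:=g,\qquad f_k:=\max\{h,\min\{g,Qf_{k-1}\}\}.
\end{equation}
Then (B2) holds, and $f_k\ge Qf_{k-1}$ on $\{d\ge\eps\}$.

Let $u_k(s)$ be the $\PP_s$-probability that there is no $t\le k$ with $d(S_t)\le\eps/2$ and $\max_{i\le t}d(S_i)\le R'$.
If $Qf_k\le P^{\pi_0}f_k$ for all $k$, then
\begin{equation}\label{eq:fu}
f_k\le u_k\quad\text{for all }k.
\end{equation}
Indeed, $f_0\le u_0$. Moreover $f_k=0$ on $\{d\le\eps/2\}$ and $u_k=1$ on $\{d>R'\}$.
At the remaining states, induction gives $f_k\le P^{\pi_0}f_{k-1}\le P^{\pi_0}u_{k-1}=u_k$.

a) Take $Q=P^{\pi_0}$, $R'=\beta(r,0)$, and $T\ge1$ with $\beta(r,T)\le\eps/2$.
By \eqref{eq:kl}, $u_T\le\eta$ on $\{d\le r\}$, which gives (B1).
For a regular closed loop, \eqref{eq:rec} preserves continuity.

b) We first observe that convergence is almost sure.
Let $D$ be the shift-invariant event $\{d(S_t)\to0\}$.
By the Markov property and L\'evy's zero-one law, $\PP_{S_t}[D]\to\ind[D]$ almost surely.
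The left side is at least $1-\eta>0$, so $\PP_s[D]=1$.

Take $R\ge2r$ and $R'=R/2$. Almost sure convergence gives
\begin{equation}\label{eq:ulim}
\lim_{k\to\infty}u_k(s)\le\PP_s\Big[\sup_t d(S_t)>R/2\Big].
\end{equation}
Let $a_1,a_2,\dots$ be dense in $\actions$, and let $f_k^{m,R}$ be given by \eqref{eq:rec} with $Qf=\min_{i\le m}P^{a_i}f$.
These functions are continuous.
By induction they are non-increasing in each of $k$, $m$ and $R$.
Selecting the first minimizing action gives feedbacks that satisfy (B3).

The limits $F_k:=\lim_m f_k^{m,R}$ satisfy \eqref{eq:rec} with $QF=\inf_iP^{a_i}F$, by monotone convergence.
The map $a\mapsto P^aF_k(s)$ is a decreasing limit of continuous maps, hence upper semicontinuous.
Its infimum over a dense set thus equals its infimum over $\actions$, which is at most $P^{\pi_0}F_k(s)$.
So \eqref{eq:fu} gives $F_k\le u_k$.

For each $s$, the right side of \eqref{eq:ulim} tends to $0$ as $R\to\infty$, because convergent sequences are bounded.
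For fixed $R$ and small $r$, it is at most $\eta$ on $\{d\le r\}$ by \eqref{eq:over}.
Hence the open sets $\{f_k^{m,R}<\bar\eta\}$ cover the compact set $\{d\le r\}$, with $R$ varying in case b1) and fixed in case b2).
By monotonicity a single one of them contains it, which is (B1).
\end{prf}

We can now prove the first converse theorem.

\begin{thm}[Converse LF with capped decay]\label{thm:cap}
Let $\eta'>0$ and $\theta:=\eta+\eta'<1$. Assume one of the following:
\begin{enumerate}
\item[(A)] $\pi_0$ has a $\KL$ bound of level $\eta$;
\item[(B)] the chain is regular and $\pi_0$ is an $\eta$-improbable stabilizer.
\end{enumerate}
Then there are a proper Borel function $L$, a decay rate $\nu$ and a policy $\pi$ such that, for all $s\notin\G$,
\begin{equation}\label{eq:cap}
\E^\pi_s\big[\min\{L(S_1),\,L(s)/\theta\}\big]\le L(s)-\nu(d(s)).
\end{equation}
In particular, the event $\Gamma_s:=\{L(S_1)<L(s)/\theta\}$ satisfies
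\begin{equation}\label{eq:cond}
\PP^\pi_s[\Gamma_s]>1-\eta-\eta',\qquad\E^\pi_s\big[L(S_1)-L(s)\mid\Gamma_s\big]\le-\nu(d(s)).
\end{equation}
In case (A) one can take $\pi=\pi_0$.
In case (B) one can take $\pi$ to be a feedback, and $L$ continuous on $\R^n$ and $C^\infty$ outside $\G$.
\end{thm}

\begin{prf}
\emph{Scales.}
Choose $\bar\eta\in(\eta,\theta)$, $c>0$, $\Lambda>1$ and an integer $M\ge1$ such that
\[
\Lambda^2(\bar\eta+2c)\le\theta,\qquad c\Lambda^M\ge1.
\]
We need radii $r_j>0$, $j\in\Z$, with $r_{j+1}\ge2r_j$, and for each $j$ an $(r_{j-M},r_j,r_{j+1})$-block $(T_j,f_{j,k},\mu_{j,k})$ of level $\bar\eta$.
In case (A), by Proposition~\ref{prp:block}a), any sequence with
\begin{equation}\label{eq:radii}
r_{j+1}\ge2\beta(r_j,0)
\end{equation}
will do.
In case (B), put $r_0=1$, choose $r_{-1},r_{-2},\dots$ successively by b2), and then choose $r_1,r_2,\dots$ by b1).

\emph{The function.}
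For $0\le k\le T_j$ set
\[
U_{j,k}:=\Lambda^j\Big(f_{j,k}+c+\frac{ck}{T_j}\Big).
\]
Put $V:=0$ on $\G$, and for $s\notin\G$ put
\[
V(s):=\inf\{U_{j,k}(s):\ d(s)\le r_{j+1},\ 0\le k\le T_j\}.
\]
Using $U_{i,T_i}$ with (B1), and the bound $U_{j,k}\ge c\Lambda^j$, we get
\begin{equation}\label{eq:Vb}
d(s)\le r_i\implies V(s)\le\theta\Lambda^{i-2},\qquad d(s)>r_i\implies V(s)\ge c\Lambda^i.
\end{equation}
By (F1), $V$ is proper.

Suppose $r_{i-1}<d(s)\le r_i$.
For $j\ge i+M$ we have $U_{j,k}(s)\ge\Lambda^i>V(s)$, so only the indices $i-1\le j<i+M$ matter.
Thus the infimum is attained, $V$ is Borel, and so is the lexicographically first minimizer $(j,k)=(j(s),k(s))$.
It satisfies
\begin{equation}\label{eq:active}
r_{j-M}<d(s)\le r_{j+1},\qquad V(s)\le\theta\Lambda^{j-1}.
\end{equation}
The second inequality forces $f_{j,k}(s)<1$. Hence $k\ge1$ by (B2).
Define
\[
H(s):=\Lambda^{j},\qquad\pi(\bullet\mid s):=\mu_{j,k}(\bullet\mid s).
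\]
On $\G$, let $H:=0$, and let $\pi$ be $\pi_0$ in case (A) and a fixed action in case (B).
By \eqref{eq:active}, $H\ge V/\theta$.

\emph{Decay.}
Keep $s\notin\G$ and its minimizer $(j,k)$. Every $s'\in\states$ satisfies
\[
\min\{V(s'),\Lambda^j\}\le U_{j,k-1}(s').
\]
If $d(s')\le r_{j+1}$, this follows from the definition of $V$. Otherwise $f_{j,k-1}(s')=1$ by (B2).
Since $d(s)>r_{j-M}$, property (B3) yields
\[
\E^\pi_s\big[\min\{V(S_1),H(s)\}\big]\le U_{j,k}(s)-\frac{c\Lambda^j}{T_j}=V(s)-\frac{c\Lambda^j}{T_j}.
\]
Only finitely many $j$ occur on each set $\{r_{i-1}<d\le r_i\}$.
So there is a decay rate $\nu$ with $2\nu(d(s))\le c\Lambda^{j(s)}/T_{j(s)}$ for all $s\notin\G$. In particular $2\nu(d(s))\le V(s)$.
Consequently, every Borel $L$ with
\begin{equation}\label{eq:approx}
V-\nu\circ d\le L\le V
\end{equation}
is proper and satisfies
\begin{equation}\label{eq:capH}
\E^\pi_s\big[\min\{L(S_1),H(s)\}\big]\le L(s)-\nu(d(s))\quad\text{for all }s.
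\end{equation}
As $H\ge L/\theta$, this gives \eqref{eq:cap}. In case (A) take $L=V$.

\emph{Regularity.}
Suppose $\states=\R^n$ and the blocks are continuous, as in case (B). Fix $s\notin\G$.
The set of indices $j$ admitted in the definition of $V$ is constant near $s$, unless $d(s)=r_{j+1}$ for some $j$.
In that case (B2) and continuity give $U_{j,k}>\Lambda^j$ near $s$ for all $k$, whereas $V\le\theta\Lambda^j$ on $\{d\le r_{j+2}\}$.
So this index can be discarded near $s$.
Thus, outside $\G$, $V$ is locally a minimum of finitely many continuous functions.
By (F3), some $L$ satisfying \eqref{eq:approx} is $C^\infty$ outside $\G$.
Being proper, it is also continuous at the points of $\G$.

Finally, the first part of \eqref{eq:cond} is Markov's inequality applied to \eqref{eq:cap}.
The variable inside the expectation in \eqref{eq:cap} equals $L(S_1)$ on $\Gamma_s$ and takes its largest value off $\Gamma_s$.
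Conditioning on $\Gamma_s$ therefore does not increase its mean, which gives the second part.
\end{prf}

If the closed loop is regular, case (B) applied to the one-action chain gives the same regularity of $L$ with $\pi=\pi_0$.

\begin{rem}[Offsets]\label{rem:offset}\normalfont
Fix $\eps>0$. Let $\chi:\states\to[0,1]$ be continuous, equal to $1$ on $\{d\le\eps/2\}$ and to $0$ on $\{d\ge\eps\}$.
Modify the chain so that it moves to $0$ with probability $\chi(s)$ and follows $p$ otherwise.
This preserves regularity and changes no transition from $\{d\ge\eps\}$.
The modified trajectory can be coupled to follow the original one until it is sent to $0$, where it stays.

If the original chain satisfies \eqref{eq:kl} with $\beta(d(s)+C_0,t)$, $C_0\ge0$, then the modified one satisfies \eqref{eq:kl} with $\beta((1+2C_0/\eps)d(s),t)$.
If the original chain satisfies only \eqref{eq:conv}, then the modified one satisfies \eqref{eq:conv} and \eqref{eq:over}.
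Under these weaker versions of (A) and (B), Theorem~\ref{thm:cap} therefore gives decay outside $\G':=\{d<\eps\}$.
For regular chains this covers all the stabilizers in \cite[Theorem~1]{OY}, since they satisfy \eqref{eq:conv}.

In case (B), $L$ can then be made $C^\infty$ on all of $\R^n$.
Multiply it by $\sum_{i\ge1}c_i\zeta_i$, where $\zeta_i:\R^n\to[0,1]$ is smooth, vanishes near $\G$ and equals $1$ on $\{d\ge\eps/i\}$, and where the $c_i>0$ sum to $1$ and decrease fast enough.
This lowers $L$ inside $\G'$ only, so decay outside $\G'$ is preserved.
\end{rem}

\begin{exm}[Sharpness of Theorem~\ref{thm:cap}]\normalfont
Each chain below has $\states=\R$ and one action.

a) \emph{One cannot take $\eta'=0$.}
Let $\G=[-1,1]$ and $\eta\in(0,1)$.
Let $\chi:\R\to[0,1]$ be continuous, equal to $1$ on $[1,2]$ and to $0$ outside $[1/2,5/2]$.
Move from $s$ to $3$ with probability $\eta\chi(s)$, and to $0$ otherwise.
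Both (A) and (B) hold, with $\beta(v,t)=ve^{-t}$.
For any proper $L$ and $s$ slightly above $1$, we have $L(s)/\eta\le L(3)$. The left side of \eqref{eq:cap} with $\theta=\eta$ then equals $L(s)$.

b) \emph{There may be no $L$ that is Lipschitz at $\G$.}
Let $\G=\{0\}$. Move to $2s$ with probability $3/4$, and to $0$ otherwise.
Both (A) and (B) hold for every $\eta>0$.
For $\theta<3/4$, inequality \eqref{eq:cap} forces $L(s)\ge\frac34L(2s)$, so $L(2^{-k})\ge(3/4)^kL(1)$.

c) \emph{In case (A) there may be no continuous $L$.}
Let $\G=\{0\}$. Send $(1,2]$ to $1$ and all other states to $0$.
Then (A) holds with $\eta=0$, while \eqref{eq:cap} gives $L(1)\le L(s)-\nu(s)$ on $(1,2]$.
\end{exm}

We now turn to decay of the form \eqref{eq:claim}. The next example shows that the conditional mean in \eqref{eq:cond} cannot be replaced by an inequality at every outcome.

\begin{exm}[Failure of \eqref{eq:claim}]\label{ex:counter}\normalfont
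Let $\states=\R$, $\G=[-1,1]$ and $q\in(0,1)$, with one action.
With probability $q\min\{1,d(s)\}$, the next state is $1+\xi d(s)$, where $\xi$ is uniform on $[1,2]$.
Otherwise it is uniform on $\G$.
This chain is regular and has transition densities.

Use independent variables $Y_1,Y_2,\dots$, uniform on $[0,1]$, and take the first alternative at step $t$ when $Y_t<q\min\{1,d(S_{t-1})\}$.
Let $\tau$ be the first $t$ with $Y_t\ge q$.
For every initial state $s$, we have $d(S_t)\le2^td(s)$ for all $t$, and $d(S_t)=0$ for $t\ge\tau$.
Thus $d(S_t)\le4^\tau d(s)2^{-t}$ almost surely, which is a bound from the tractable exponential family of \cite[Example~1]{OY}.
Also $\PP[\tau>N]=q^N$ for $N\ge1$.
Hence \eqref{eq:kl} holds with $\eta=q^N$ and $\beta(v,t)=vw(t)$, for any continuous $w$ strictly decreasing to $0$ with $w(N-1)\ge2^{N-1}$ and $w(N)<1$.
As $N$ is arbitrary, the hypotheses of \cite[Theorem~1]{OY} hold for every $\eta>0$.

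Let $\G'$ be bounded and let $L$ be continuous and radially unbounded.
Choose $R\ge2$ such that $K:=[R,\infty)$ misses the closure of $\G'$, and let $s$ minimize $L$ on $K$.
Since $\PP_s[S_1\in K]=q$, we get
\[
\PP_s[L(S_1)<L(s)]\le1-q.
\]
So \eqref{eq:claim} fails whenever $\eta+\eta'<q$.
\end{exm}

The obstruction in this example is a closed set that retains too much probability.
In a suitably local form, it is the only obstruction.

\begin{thm}[Exact criterion for decay in probability]\label{thm:criterion}
Let the chain be regular, let $q:\R^n\setminus\G\to(0,1]$ be continuous, and let $\lambda\in(0,1)$. The following are equivalent.
\begin{enumerate}
\item[i)] There are a continuous proper $L$ and a policy $\pi$ with $\PP^\pi_s[L(S_1)<L(s)]>1-q(s)$ for all $s\notin\G$.
\item[ii)] There is $\alpha\in\Kinf$ such that every non-empty closed $K\subset\R^n$ disjoint from $\G$ contains a state $s$ with
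\[
d(s)\le\alpha\big(\min\nolimits_Kd\big)\qquad\text{and}\qquad\inf_{a\in\actions}p(K\mid s,a)<q(s).
\]
\item[iii)] There are a proper $L\in C^\infty(\R^n)$ and a feedback $\pi$ with $\PP^\pi_s[L(S_1)\le\lambda L(s)]>1-q(s)$ for all $s\notin\G$.
\end{enumerate}
\end{thm}

\begin{prf}
Clearly iii) implies i).
Assume i), and let $s$ minimize $L$ on $K$.
Then $\kappa_\low(d(s))\le\kappa_\up(\min_Kd)$.
A decrease of $L$ requires leaving $K$, so $\PP^\pi_s[S_1\in K]<q(s)$.
This gives ii) with $\alpha=\kappa_\low^{-1}\circ\kappa_\up$.

Now assume ii), with $\alpha(v)\ge v$ without loss of generality.
For $j\in\Z$ put $r_j:=2^j$ and $R_j:=2\alpha(r_j)$.

\emph{Exhaustion.}
Fix $j$ and define
\begin{align*}
E_0&:=\{d<r_{j-1}\},\\
E_{k+1}&:=E_0\cup\{s:\ 0<d(s)<R_j,\ \exists a\ \ p(E_k\mid s,a)>1-q(s)\}.
\end{align*}
For open $E$, the map $p(E\mid\bullet,a)$ is lower semicontinuous.
So the $E_k$ are open, and by induction they increase.
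Let $K$ be the complement of their union. It is closed and disjoint from $\G$.
If $s\in K$ and $d(s)<R_j$, then $p(E_k\mid s,a)\le1-q(s)$ for all $k$ and $a$. Hence $p(K\mid s,a)\ge q(s)$ for all $a$.
By ii), $K$ cannot meet $\{d\le r_j\}$.
By compactness, $\{d\le r_j\}\subset E_{T_j}$ for some $T_j\ge1$.

\emph{Compact subsets.}
Starting with $C_{j,T_j}:=\{d\le r_j\}$, we construct compact sets with $\G\subset C_{j,k}\subset E_k$ by descending induction.
Let $k\ge1$ and $s\in C_{j,k}\setminus E_0$.
There are an action $a$ and an open set $U$, with compact closure in $E_{k-1}$, such that $p(U\mid s,a)>1-q(s)$.
This inequality persists on an open neighborhood of $s$ inside $\{0<d<R_j\}$.
Finitely many such neighborhoods cover the compact set $C_{j,k}\setminus E_0$.
Let $O_{j,k}$ be their union with $E_0$.
Let $C_{j,k-1}$ be the union of $\G$ and the closures of the corresponding sets $U$.
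Then $C_{j,k}\subset O_{j,k}\subset\{d<R_j\}$, and the finitely many actions define a feedback $\mu_{j,k}$ with
\begin{equation}\label{eq:step}
p(C_{j,k-1}\mid s,\mu_{j,k}(s))>1-q(s)\qquad\text{for }s\in O_{j,k},\ d(s)\ge r_{j-1}.
\end{equation}
Note that $C_{j,0}\subset\{d\le r_{j-1}\}=C_{j-1,T_{j-1}}$.

\emph{Gluing.}
Number the pairs $(j,k)$, $j\in\Z$, $1\le k\le T_j$, in lexicographic order by consecutive integers $m(j,k)$.
For $s\notin\G$ put
\[
W(s):=\inf_{j,k}\Big\{m(j,k)+\frac{d_{C_{j,k}}(s)}{d_{\R^n\setminus O_{j,k}}(s)}\Big\},
\]
where the fraction is $+\infty$ outside $O_{j,k}$. Put $W:=-\infty$ on $\G$.
The numerator and denominator never vanish together, so each term is continuous with values in $(-\infty,\infty]$.
Moreover,
\begin{equation}\label{eq:Wb}
d(s)\le r_j\implies W(s)\le m(j,T_j),\qquad d(s)\ge R_j\implies W(s)>m(j,T_j).
\end{equation}
On a compact set disjoint from $\G$, the terms with very negative $j$ are infinite, and those with large $j$ exceed the upper bound in \eqref{eq:Wb}.
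So only finitely many terms matter there, and $W$ is finite and continuous outside $\G$.
By \eqref{eq:Wb}, $W\to-\infty$ as $d\to0$ and $W\to\infty$ as $d\to\infty$.

For $s\notin\G$, let $(j,k)$ be the first minimizing pair and set $\pi(s):=\mu_{j,k}(s)$. Use a fixed action on $\G$.
We have $s\in O_{j,k}$ and $W(s)\ge m(j,k)>m(j-1,T_{j-1})$, so $d(s)>r_{j-1}$ by \eqref{eq:Wb}.
On $C_{j,k-1}$ we have $W\le m(j,k)-1$.
Thus \eqref{eq:step} gives
\begin{equation}\label{eq:Wdec}
\PP^\pi_s[W(S_1)\le W(s)-1]>1-q(s).
\end{equation}

\emph{Smoothing.}
By (F3), choose a smooth $\widetilde W$ on $\R^n\setminus\G$ with $|\widetilde W-3W|\le1/2$.
Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
For $i\in\Z$, let $\varphi_i:=\chi(\widetilde W-i)$, extended by zero to $\G$.
This function vanishes near $\G$ and equals $1$ outside a compact set. It is therefore smooth on $\R^n$ with bounded derivatives.
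Choose $c_i>0$ such that $c_{i-1}\le\lambda c_i/2$ for all $i$, and $c_{-i}\|\varphi_{-i}\|_{C^i}\le2^{-i}$ for $i\ge1$. Put
\[
L:=\sum_{i\in\Z}c_i\varphi_i.
\]
The sum over $i<0$ converges uniformly with all derivatives, and the rest is locally finite.
So $L\in C^\infty(\R^n)$. It vanishes exactly on $\G$ and is radially unbounded, hence proper.

Suppose $W(s')\le W(s)-1$. If $s'\in\G$, then $L(s')=0$.
Otherwise put $i:=\lfloor\widetilde W(s)\rfloor$. Then $\widetilde W(s')\le\widetilde W(s)-2<i-1$ and $\varphi_{i-1}(s)=1$, so
\[
L(s')\le\sum_{l\le i-2}c_l\le\lambda c_{i-1}\le\lambda L(s).
\]
Together with \eqref{eq:Wdec}, this proves iii).
\end{prf}

\begin{cor}\label{cor:rate}
Let the chain be regular, let \eqref{eq:kl} hold, and let $q$ be as in Theorem~\ref{thm:criterion}.
Suppose that for every $r>0$ there is an integer $T\ge1$ such that $\beta(r,T)<r$ and $q^T>\eta$ on $\{r\le d\le\beta(r,0)\}$.
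Then iii) holds.
In particular, if $\beta(r,N)<r$ for one integer $N$ and all $r>0$, then for every $\eta'>0$ some proper $C^\infty$ function decays geometrically, under a feedback, with probability above $1-\eta^{1/N}-\eta'$.
\end{cor}

\begin{prf}
Suppose that $K$ violates ii) with $\alpha=\beta(\bullet,0)$.
Let $r:=\min_Kd$, take the corresponding $T$, and let $q_*$ be the minimum of $q$ on $\{r\le d\le\beta(r,0)\}$.
By induction on $k$, from any state of $K$ the event
\[
\{S_k\in K\}\cup\{\exists t\le k\ \ d(S_t)>\beta(r,0)\}
\]
has probability at least $q_*^k$ under $\pi_0$.
Start at a state of $K$ with $d=r$ and take $k=T$.
On this event the bound in \eqref{eq:kl} is violated, yet $q_*^T>\eta$. This is a contradiction.
\end{prf}

Example~\ref{ex:counter} with $\eta=q^N$ shows that $1-\eta^{1/N}$ cannot be increased.
For $N=1$ one recovers the probability in \eqref{eq:claim}.

\subsection{Corresponding direct Lyapunov results}

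Neither capped decay nor decay in probability implies stabilization by itself.
On $\R$ with $\G=\{0\}$, move from $s\ne0$ to $|s|+1$ with probability $\theta/4$, and to $s/2$ otherwise.
Then $L(s)=|s|$ satisfies \eqref{eq:cap} and halves with probability $1-\theta/4$, but from $s\neq0$ almost no trajectory converges.
What is missing is a bound on the probability that the cap is \emph{ever} exceeded.
We show that, for a regular closed loop with an absorbing goal, the radii in Theorem~\ref{thm:cap} can be chosen to make this probability at most $\theta$ over the entire infinite horizon.

\begin{thm}[Lyapunov characterization of the failure level]\label{thm:equiv}
Let the closed loop be regular, let $\PP_s[S_1\in\G]=1$ for $s\in\G$, and let $\eta\in[0,1)$. The following are equivalent.
\begin{enumerate}
\item[i)] For every $\theta\in(\eta,1)$, the policy $\pi_0$ has a $\KL$ bound of level $\theta$.
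\item[ii)] For every $\theta\in(\eta,1)$, there are a continuous proper $L$ that is $C^\infty$ outside $\G$, a decay rate $\nu$, and Borel functions $H\ge L/\theta$ and $B:\states\to[0,\theta]$ such that, for all $s$,
\begin{align}
\E_s\big[\min\{L(S_1),H(s)\}\big]&\le L(s)-\nu(d(s)),\label{eq:c1}\\
\E_s\big[\max\{B(S_1),\ind[L(S_1)>H(s)]\}\big]&\le B(s).\label{eq:c2}
\end{align}
\end{enumerate}
The implication from ii) to i) holds for every chain, with $L$ merely Borel and proper.
\end{thm}

\begin{prf}
In both directions we use
\[
\tau:=\inf\{t\ge1:\ L(S_t)>H(S_{t-1})\}.
\]

\emph{From i) to ii).}
Fix $\eta_1\in(\eta,\theta)$ and a bound $\beta$ of level $\eta_1$. Put $\gamma:=(\theta-\eta_1)/2$ and
\[
\ell(r,R):=\sup_{d(s)\le r}\PP_s[d(S_1)>R].
\]
The function $s\mapsto\E_s[\min\{1,d(S_1)/R\}]$ majorizes the probability above.
It is continuous, vanishes on $\G$, and decreases to $0$ as $R\to\infty$.
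By Dini's theorem, $\ell(r,R)\to0$ as $R\to\infty$ for fixed $r$.
By compactness of $\G$, $\ell(r,R)\to0$ as $r\to0$ for fixed $R$.

Put $r_0:=1$ and $r_1:=2\beta(1,0)$.
For $j=1,2,\dots$, choose an integer $N_j\ge1$ with $\beta(r_j,N_j)\le1$. Then choose $r_{j+1}$ so large that \eqref{eq:radii} holds and
\[
N_j\,\ell(r_j,r_{j+1})\le(1-\eta_1)\gamma2^{-j}.
\]
For $j=-1,-2,\dots$, choose an integer $N_j\ge1$ with $\beta(1,N_j)\le r_{j+1}$. Then choose $r_j$ so small that \eqref{eq:radii} holds and
\[
N_j\,\ell(r_j,r_{j+1})\le\gamma2^{j}.
\]
Run the proof of Theorem~\ref{thm:cap}, case (A), with these radii and with $\eta_1$ in place of $\eta$.
The blocks are continuous by Proposition~\ref{prp:block}a).
We obtain $L$, $\nu$ and $H$ with the required regularity, and \eqref{eq:capH} is \eqref{eq:c1}.

Say that a \emph{$j$-leap} occurs at time $t$ if $d(S_t)\le r_j$ and $d(S_{t+1})>r_{j+1}$.
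Suppose $s\notin\G$ and $L(s')>H(s)=\Lambda^j$.
Then $d(s)\le r_{j+1}$ by \eqref{eq:active}, and $d(s')>r_{j+2}$ by \eqref{eq:Vb} and \eqref{eq:approx}.
From $\G$ the cap is almost surely not exceeded, since $\G$ is absorbing.
So $\tau<\infty$ almost surely implies that some leap occurs.
We bound the probability of a leap before and after $\sigma:=\inf\{t:d(S_t)\le1\}$.

A $j$-leap at a time $t<\sigma$ has $j\ge1$ and starts in the set $\{1<d\le r_j\}$.
From any state of this set, with probability at least $1-\eta_1$, the set is not visited at any time $t\ge N_j$.
By the strong Markov property, the number of visits exceeds $kN_j$ with probability at most $\eta_1^k$.
Its mean is thus at most $N_j/(1-\eta_1)$, whatever the initial state.
Hence the expected number of leaps before $\sigma$ is at most
\[
\sum_{j\ge1}\frac{N_j}{1-\eta_1}\,\ell(r_j,r_{j+1})\le\gamma.
\]

For leaps at times $t\ge\sigma$, the strong Markov property lets us assume $d(S_0)\le1$.
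Outside an event of probability at most $\eta_1$, we then have $d(S_t)\le\beta(1,t)$ for all $t$.
This excludes $j$-leaps with $j\ge0$, and confines $j$-leaps with $j<0$ to times $t<N_j$.
The probability of the latter is at most $\sum_{j<0}N_j\,\ell(r_j,r_{j+1})\le\gamma$.

Altogether, $B(s):=\PP_s[\tau<\infty]\le\eta_1+2\gamma=\theta$.
This function is Borel, and by the Markov property it satisfies \eqref{eq:c2} with equality.

\emph{From ii) to i).}
Given $\theta_1\in(\eta,1)$, apply ii) with some $\theta\in(\eta,\theta_1)$ and put $\gamma:=(\theta_1-\theta)/2$.
Induction on $t$ with \eqref{eq:c2} gives $\PP_s[\tau\le t]\le B(s)$. So $\PP_s[\tau<\infty]\le\theta$.
Let
\[
X_t:=L(S_t)\ind[\tau>t],\qquad D_t:=d(S_t)\ind[\tau>t].
\]
Then $\kappa_\low(D_t)\le X_t\le\kappa_\up(D_t)$, and \eqref{eq:c1} gives
\[
\E_s[X_{t+1}\mid S_0,\dots,S_t]\le X_t-\nu(D_t).
\]
Put $\alpha(v):=\kappa_\low^{-1}(\kappa_\up(v)/\gamma)$.
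By the maximal inequality for non-negative supermartingales, $\sup_tD_t\le\alpha(d(s))$ with probability at least $1-\gamma$.

Let $i\ge1$ be an integer with $d(s)\le i$, and let $0<\delta<R$. Then
\begin{align*}
\PP_s\big[\sup\nolimits_tD_t>R\big]&\le\kappa_\up(i)/\kappa_\low(R),\\
\PP_s\big[\exists t\le t'\ \ D_t<\delta,\ D_{t'}>1/i\big]&\le\kappa_\up(\delta)/\kappa_\low(1/i),\\
\PP_s\big[\forall t<T\ \ \delta\le D_t\le R\big]&\le\kappa_\up(i)\big/\big(T\min\nolimits_{[\delta,R]}\nu\big).
\end{align*}
The first two bounds are the maximal inequality, applied at time $0$ and at the first time that $D_t<\delta$.
The third follows from $\sum_t\E_s[\nu(D_t)]\le L(s)$.
Choose $R$, $\delta$ and then $T=T_i$, independently of $s$, so that each bound is at most $\gamma2^{-i}/3$.
Then $\PP_s[\exists t\ge T_i\ \ D_t>1/i]\le\gamma2^{-i}$.

Summing over $i$, we find that with probability at least $1-2\gamma$ one has $D_t\le b(d(s),t)$ for all $t$, where
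\[
b(v,t):=\min\big\{\alpha(v),\ \inf\{1/i:\ i\ge\max\{v,1\},\ T_i\le t\}\big\},\qquad\inf\varnothing:=\infty.
\]
By (F2), $b$ has a $\KL$ majorant.
Since $D_t=d(S_t)$ on $\{\tau=\infty\}$, this majorant is a bound of level $\theta+2\gamma=\theta_1$.
\end{prf}

For $\G=\{0\}$, absorption already follows from i), because then $\PP_0[S_1=0]^t\ge1-\theta$ for all $t$.
Even in this case, Theorem~\ref{thm:equiv} covers systems that have no Lyapunov function decaying in mean.

\begin{exm}\label{ex:nostab}\normalfont
Let $\states=\R$, $\G=\{0\}$ and $\eta\in(0,1)$.
Take continuous functions $\psi_m:\R\to[0,1]$, $m\ge1$, with disjoint supports in $(1,2)$, and points $x_m$ with $\psi_m(x_m)=1$. Put
\[
h(s):=\sum_{m\ge1}\frac\eta m\sum_{k=m}^{2m-1}\psi_m(2^ks).
\]
On $[2^{-k},2^{1-k}]$ only indices $m\in(k/2,k]$ contribute, and at most one term is non-zero at each point.
So $h$ is continuous on $\R$, with $h\le\eta$, and $h=0$ on $(-\infty,0]$.

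Move from $s$ to $-1$ with probability $h(s)$, and to $s/2$ otherwise. This chain is regular.
Along a sequence $s,s/2,s/4,\dots$ at most one index $m$ contributes, so $\sum_th(2^{-t}s)\le\eta$.
Hence \eqref{eq:kl} holds with $\beta(v,t)=v2^{-t}$.
However, from the states $2^{-m}x_m$, which tend to $0$, the point $-1$ is reached with probability
\[
1-(1-\eta/m)^m\ge1-e^{-\eta}.
\]
The origin is therefore not stable in probability.
By the maximal inequality, no proper $L$ satisfies $\E_s[L(S_1)]\le L(s)$ for all $s$.
\end{exm}

\section{Conclusion}

Tractability is not what governs the existence of Lyapunov functions for $\eta$-improbable stabilizers.
Any $\KL$ bound of level $\eta$ yields capped decay with any cap factor between $1$ and $1/\eta$, and for regular chains convergence and a pathwise overshoot bound suffice.
Decay with a prescribed probability, which tractability does not guarantee, is decided for regular chains by how much probability closed sets can retain in one step.
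For regular closed loops with an absorbing goal, two one-step inequalities determine the infimum of the failure levels at which a $\KL$ bound holds.
We have not obtained such an equivalence for discontinuous closed loops or non-absorbing goals.

\end{document}
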